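# An Infeasible Interior Proximal Method for Variational Inequalities on Convex Sets, and the Role of Summable Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burachik, Lopes and Da Silva proved convergence of an inexact infeasible interior proximal method for maximal monotone variational inequalities on polyhedra, assuming that the perturbations of the constraints are summable. We extend the method to every closed convex subset of $\mathbb R^n$. For solvable problems satisfying the usual relative interior condition, it converges if the proximal parameters are not square summable and certain local gaps, weighted by these parameters, are summable. For every constraint system, both conditions are necessary once two free variables are adjoined. Summability is also necessary for the original method on a square. It can, however, be removed by curving the outer approximations. If the feasible set contains no line, the solution set is bounded and the proximal parameters stay away from zero, then an explicit family of curved sets gives convergence however slowly it shrinks.

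**Key words.** maximal monotone operators, outer approximation, interior proximal method, nonsummable perturbations, global convergence.

**AMS subject classifications.** 47H05, 49J40, 65K15, 90C25.

## 1 Introduction

Given a nonempty closed convex set $C\subset\mathbb R^n$ and a maximal monotone operator $T:\mathbb R^n\rightrightarrows\mathbb R^n$, the problem $VIP(T,C)$ asks for $\bar x\in C$ and $\bar u\in T(\bar x)$ with
$$\langle \bar u,z-\bar x\rangle\ge0\quad\text{for all } z\in C. \tag{1.1}$$
We denote its solution set by $S$.

Interior proximal methods absorb the constraints into the regularization term. For polyhedra, the log-quadratic method of Auslender, Teboulle and Ben-Tiba [5, 6] handles general maximal monotone operators, and Burachik and Dutta [11] treat a wider family of regularizations. Nonpolyhedral constraints are studied in [4] for optimization and in [19] for variational inequalities. These methods need strictly feasible points.

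For a polyhedron $C=\{x: Ax\le b\}$ that may have empty interior, Yamashita et al. [23] minimize a convex function by working inside the sets
$$C^k=\{x: Ax\le b+\delta^k\},\qquad \delta^k>0. \tag{1.2}$$
Burachik, Lopes and Da Silva [13] carried this idea over to (1.1), using a relative error criterion in the style of [14]. Their Theorem 3.7 asserts convergence to a solution when $\operatorname{ri}C\cap\operatorname{ri}\operatorname{Dom}T\ne\emptyset$, $\operatorname{rank}A=n$, $S\neq\emptyset$, the proximal parameters satisfy $\lambda_k\ge\bar\lambda>0$, and $\sum\|\delta^k\|<\infty$. The proof uses $\sum\lambda_k\|\delta^k\|<\infty$, and we read the theorem with that hypothesis; Remark 3.15 shows that it is needed. The authors point out that summability of $\{\delta^k\}$ is the one summability assumption they did not eliminate.

We improve that theorem in three ways, keeping its relative interior, rank and solvability assumptions and its error criterion.

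1. *General convex sets* (Theorem 3.6). We extend the method to arbitrary closed convex sets. It converges if $\sum\lambda_k^2=\infty$ and $\sum\lambda_k\omega_k<\infty$, where $\omega_k$ measures how far $C^k$ extends, locally, beyond any given supporting hyperplane of $C$. For polyhedra this contains the result of [13] and allows $\lambda_k\to0$.

2. *No summability* (Theorem 3.10). Suppose that $C$ contains no line, as is always the case in [13], and that $S$ is bounded. We replace (1.2) by explicit curved sets. The method then converges for all $\lambda_k\ge\bar\lambda>0$, with no condition on the speed at which these sets decrease to $C$. Both extra hypotheses can be arranged if a box containing a solution in its interior is known.

3. *Necessity* (Theorem 3.13). For every constraint system, the two conditions in item 1 are necessary for convergence on all problems over $C\times\mathbb R^2$. For the second condition one bounded extra variable is enough. Consequently, item 2 is false for the sets (1.2), already when $C$ is a square.

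Several ingredients come from earlier work. The condition $\sum\lambda_k^2=\infty$ is due to Brézis and Lions [9] for the classical proximal method. Our gap condition is a local analogue of the sufficient condition of Attouch and Czarnecki for penalization schemes [2, 3]; see also [1]. The curvature in item 2 selects a solution much as a slowly vanishing Tikhonov term does [15, 16], although no such term is added to $T$. In that proof we examine the iterations at which a distance fails to decrease, in the spirit of Maingé [20]. Lemma 2.5 is an offline relative of nested convex body chasing [7, 10].

Section 2 introduces the regularizations and the auxiliary results. Section 3 states the algorithm and proves the three results in the order above.

## 2 Basic assumptions and properties

We write $\operatorname{Dom}T$ and $G(T)$ for the domain and graph of $T$, $N_C$ for the normal cone operator, $\operatorname{ri}$ for relative interior, and $t^+=\max\{t,0\}$.

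**Proposition 2.1** ([21, 8]).

(i) *If $T_1,T_2$ are maximal monotone and $\operatorname{ri}\operatorname{Dom}T_1\cap\operatorname{ri}\operatorname{Dom}T_2\neq\emptyset$, then $T_1+T_2$ is maximal monotone.*

(ii) *If $F$ is continuous and monotone on a nonempty closed convex set $D$, then $F+N_D$ is maximal monotone.*

(iii) *A maximal monotone operator that is strongly monotone takes each value at exactly one point.*

If $\operatorname{ri}C\cap\operatorname{ri}\operatorname{Dom}T\ne\emptyset$, then $T+N_C$ is maximal monotone by (i). Hence $S$ is the closed convex set
$$S=\{x\in C:\ \langle u,z-x\rangle\ge0\ \text{ for all } z\in C,\ u\in T(z)\}. \tag{2.1}$$
The enlargement of $T$ introduced in [12] is
$$T^\varepsilon(x)=\{v:\ \langle v-u,x-z\rangle\ge-\varepsilon\ \text{ for all }(z,u)\in G(T)\}. \tag{2.2}$$

Throughout, $\theta>2\kappa>0$ are fixed and $\tau:=\theta-2\kappa$.

**Definition 2.2.** Let $K\subset\mathbb R^m$ be closed and convex with nonempty interior. A map $\Gamma:\operatorname{int}K\times\operatorname{int}K\to\mathbb R^m$ is a *regularization for $K$* if, for each $z\in\operatorname{int}K$, the map $\Gamma(\cdot,z)$ is continuous and strongly monotone, and $q(y,z):=\theta(y-z)-\Gamma(y,z)$ satisfies:

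(a) $\langle q(y,z),y-v\rangle\le\kappa\|y-z\|^2$ for all $y\in\operatorname{int}K$ and $v\in K$;

(b) $\|q(y,z)\|\to\infty$ when $y$ tends to a boundary point of $K$.

Regularizations for $K_1$ and $K_2$, applied blockwise, give one for $K_1\times K_2$. For $K=\mathbb R^m$ we use $\Gamma(y,z)=\theta(y-z)$. Part (i) of the next lemma covers the gradients $\nabla_1d_\varphi$ used in [13].

**Lemma 2.3.**

(i) *Let $h$ be convex and $C^2$ on $(0,\infty)$, with $h'(0+)=-\infty$, $\rho:=h''(1)>0$ and $\rho(1-1/t)\le h'(t)\le\rho(t-1)$. If $\nu>\mu\rho>0$, then*
$$\Gamma(y,z)_i=\nu(y_i-z_i)+\mu z_ih'(y_i/z_i)$$
*is a regularization for $\mathbb R^m_+$, with $\theta=\nu+\mu\rho$ and $\kappa=\mu\rho$.*

(ii) *Let $g$ be positive, concave and $C^1$ on $\operatorname{int}K$, with limit $0$ at every boundary point. Then*
$$\Gamma(y,z)=\theta(y-z)-\kappa\|y-z\|^2\,\frac{\nabla g(y)}{g(y)} \tag{2.3}$$
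*is a regularization for $K$.*

(iii) *Such a function $g$ exists for every closed convex $K$ with nonempty interior.*

**Proof.** (i) The bounds on $h'$ give $0\le q_i\le\kappa(y_i-z_i)^2/y_i$, which implies (a). Convexity of $h$ gives strong monotonicity, and $h'(0+)=-\infty$ gives (b).

(ii) By concavity, for $v\in\operatorname{int}K$,
$$\langle q(y,z),y-v\rangle\le\kappa\|y-z\|^2\big(1-g(v)/g(y)\big).$$
This yields (a), which extends to $v\in K$ by continuity. Taking $v=z$ yields (b). For $y_1,y_2\in\operatorname{int}K$, put $r_i=\|y_i-z\|$ and $a=g(y_2)/g(y_1)$. Using the same inequality twice,
$$\langle q(y_1,z)-q(y_2,z),y_1-y_2\rangle\le\kappa\big(r_1^2+r_2^2-ar_1^2-r_2^2/a\big)\le\kappa(r_1-r_2)^2\le\kappa\|y_1-y_2\|^2 .$$
So $\Gamma(\cdot,z)$ is strongly monotone with modulus $\theta-\kappa$.

(iii) Take the closed cone generated by $K\times\{1\}$ and factor out its lineality space. This gives a pointed cone $P$ with nonempty interior in some $\mathbb R^d$, $d\ge1$. Its characteristic function $\chi(y)=\int_{P^*}e^{-\langle s,y\rangle}ds$, where $P^*$ is the dual cone, is smooth, convex and homogeneous of degree $-d$ on $\operatorname{int}P$, and tends to $\infty$ at the boundary [17]. The positive function $\chi^{-1/d}$ is homogeneous of degree one and has convex superlevel sets, so it is concave. Evaluating it at the image of $(y,1)$ gives $g(y)$. ∎

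For $K=\mathbb R_+$ and $g(y)=y$, formula (2.3) is the log-quadratic regularization of [5]. In higher dimension it need not be a gradient.

We will use two error bounds.

**Lemma 2.4.**

(i) (Hoffman [18]) *If $f_1,\dots,f_m$ are affine and $P=\{x:f_i(x)\le0\ \forall i\}\neq\emptyset$, there is $\alpha>0$ such that $\operatorname{dist}(x,P)\le\alpha(\sum_if_i^+(x)^2)^{1/2}$ for all $x$.*

(ii) (Sturm [22]) *Let $L$ be an affine space of symmetric matrices that meets the semidefinite cone $\mathbb S_+$ and has singularity degree at most $d$. For $X$ in a bounded subset of $L$ and $0<t\le1$, the relation $X+tI\succeq0$ implies $\operatorname{dist}(X,L\cap\mathbb S_+)=O(t^{2^{-d}})$.*

The singularity degree is the least number of facial reduction steps leading from $\mathbb S_+$ to a face whose relative interior meets $L$. A step intersects the current face with the kernel of a linear functional that is nonnegative on that face and vanishes on $L$.

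The last lemma is needed only in Section 3.3.

**Lemma 2.5.** *Let $D_1\supset\dots\supset D_N$ be nonempty compact convex sets in a Euclidean affine space of dimension $d$, with $\operatorname{diam}D_1\le R$. Let $\xi$ be affine and nonnegative on $D_1$. There are points $z^k\in D_k$ such that*
$$\xi(z^k)\ge6^{-d}\max_{D_k}\xi,\qquad \sum_{k=2}^N\|z^k-z^{k-1}\|\le L_dR,$$
*where $L_d$ depends only on $d$.*

**Proof.** We use induction on $d$, with $L_0=0$. Translate so that $0\in D_N$, and let $r_k=\max_{D_k}\|x\|$. If $r_k=0$, set $z^k=0$. Group the other indices into the intervals $I_j=\{k:2^{-j-1}R<r_k\le2^{-j}R\}$, $j\ge0$.

Fix a nonempty $I_j$, and let $v$ have maximal norm in the last set of this group. For $k\in I_j$ put
$$D_k'=\{x\in D_k:\langle x,v\rangle=\|v\|^2/2\}.$$
If $x\in D_k$, then $a:=\langle x,v\rangle/\|v\|^2\in[-2,2]$. The convex combination $\frac16x+\frac{3-a}6v+\frac{2+a}6\,0$ lies in $D_k'$, so $\max_{D_k'}\xi\ge\frac16\max_{D_k}\xi$.

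The sets $D_k'$ are nested, lie in a hyperplane, and have diameter at most $2^{1-j}R$. The induction hypothesis gives suitable points $z^k$, $k\in I_j$, along a path of length at most $L_{d-1}2^{1-j}R$. The step leaving $I_j$ has length at most $2^{1-j}R$. Summing over $j$, we may take $L_d=4(L_{d-1}+1)$. ∎

## 3 The Algorithm

Let the feasible set be given as
$$C=\{x\in\mathbb R^n:\ b-Ax\in K\},$$
where $K\subset\mathbb R^m$ is closed and convex with nonempty interior. For vectors $\delta^k\in\mathbb R^m$, $k\ge0$, define
$$Y_k(x)=b+\delta^k-Ax,\qquad C^k=Y_k^{-1}(K),\qquad U^k=Y_k^{-1}(\operatorname{int}K),\qquad\eta_k=\|\delta^k-\delta^{k-1}\|.$$
We keep the labels of [13] for the hypotheses:

$(H_1)$ $\operatorname{ri}C\cap\operatorname{ri}\operatorname{Dom}T\neq\emptyset$;

$(H_2)$ $\operatorname{rank}A=n$;

$(H_3)$ $S\ne\emptyset$.

**Definition 3.1.** A *scheme for $C$* consists of data $A,b,K,\{\delta^k\}$ as above and a regularization $\Gamma$ for $K$, such that $(H_2)$ holds and
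$$\delta^k\to0,\qquad\sum\eta_k<\infty,\qquad C\subset U^k,\qquad C^{k+1}\subset C^k. \tag{3.1}$$

Conditions (3.1) impose no rate on $\delta^k$, and they imply $\bigcap_kC^k=C$. They hold for $K=\mathbb R^m_+$ whenever $\delta^k>0$ decreases to $0$. They also hold if $K$ is a cone and $\delta^k=t_ke$, with $e\in\operatorname{int}K$ and $t_k\downarrow0$. Here and below, $t_k\downarrow0$ means that the $t_k$ are positive, nonincreasing and tend to $0$.

Every nonempty closed convex set has a scheme. Indeed, write $C=\{f\le0\}$ with $f$ finite and convex, and take $K=\operatorname{epi}f$ and $Y_k(x)=(x,t_k)$.

From now on a scheme is fixed.

**Proposition 3.2.** *Let $z\in\operatorname{int}K$, $\lambda>0$, and $\Phi(x)=-A^T\Gamma(Y_k(x),z)$ for $x\in U^k$. Then $\Phi$ is a bijection from $U^k$ onto $\mathbb R^n$. Under $(H_1)$, the inclusion $0\in\lambda T(x)+\Phi(x)$ has exactly one solution.*

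**Proof.** The map $\Phi$ is continuous and, by $(H_2)$, strongly monotone. Under $(H_1)$ its open domain meets $\operatorname{ri}\operatorname{Dom}T$. By Proposition 2.1 it is enough to show that $\Phi$ is maximal.

Fix $x_0\in U^k$ and a ball of radius $r>0$ around $y_0=Y_k(x_0)$ contained in $K$. For $y=Y_k(x)$, property (a) applied on that ball gives
$$\langle\Phi(x),x-x_0\rangle=\langle\Gamma(y,z),y-y_0\rangle\ge\theta\langle y-z,y-y_0\rangle-\kappa\|y-z\|^2+r\|q(y,z)\|.$$
By (b), this tends to $+\infty$ as $x$ tends to a boundary point of $U^k$.

Suppose that $\langle v'-\Phi(x),x'-x\rangle\ge0$ for all $x\in U^k$. Then $\langle\Phi(x),x-x_0\rangle\le\langle v',x-x_0\rangle$ on $[x_0,x')\cap U^k$. By the preceding limit, the segment $[x_0,x']$ cannot reach the boundary of $U^k$. So $x'\in U^k$, and continuity gives $v'=\Phi(x')$. ∎

**Extragradient Algorithm (EA)**

**Initialize.** Choose $\sigma\in[0,1)$, $\gamma>0$ and $x^0\in U^0$. Put $y^0=Y_0(x^0)$.

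**Iteration $k\ge1$.** Given $\lambda_k>0$, find $\tilde x^k,x^k\in U^k$, $\varepsilon_k\ge0$ and $\tilde u^k\in T^{\varepsilon_k}(\tilde x^k)$ such that, with $y^k=Y_k(x^k)$ and $\Delta_k=y^k-y^{k-1}$,
$$\lambda_k\tilde u^k=A^T\Gamma(y^k,y^{k-1}), \tag{3.2}$$
$$\lambda_k\big(\varepsilon_k+\langle\tilde u^k,\tilde x^k-x^k\rangle\big)\le\sigma\frac\tau2\|\Delta_k\|^2,\qquad\|A(\tilde x^k-x^k)\|\le\gamma\|\Delta_k\|. \tag{3.3}$$

**Remark 3.3.** We call a step *exact* if $\tilde x^k=x^k$, $\varepsilon_k=0$ and $\tilde u^k\in T(x^k)$. Under $(H_1)$ an exact step exists by Proposition 3.2, and it satisfies (3.3). For $K=\mathbb R^m_+$ and $\Gamma$ as in Lemma 2.3(i), EA is the algorithm of [13].

### 3.1 Convergence analysis

Put $\beta=(1-\sigma)\tau/2$, and define two affine functions of $z\in\mathbb R^n$:
$$\ell_k(z)=\langle q(y^k,y^{k-1}),A(z-x^k)\rangle-\kappa\|\Delta_k\|^2,$$
$$\begin{aligned}Q_k(z)&=\theta\langle\Delta_k,A(x^k-z)\rangle+\tfrac\theta2\|\Delta_k\|^2\\&=\tfrac\theta2\big(\|A(x^{k-1}-z)+\delta^k-\delta^{k-1}\|^2-\|A(x^k-z)\|^2\big).\end{aligned}\tag{3.4}$$

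**Proposition 3.4.** *We have $\ell_k\le0$ on $C^k$. Equation (3.2) alone implies*
$$\lambda_k\langle\tilde u^k,x^k-z\rangle=Q_k(z)-\tfrac\tau2\|\Delta_k\|^2+\ell_k(z)\quad\text{for all }z. \tag{3.5}$$
*For the iterates of EA and every $(z,u)\in G(T)$,*
$$\lambda_k\langle u,\tilde x^k-z\rangle\le Q_k(z)-\beta\|\Delta_k\|^2+\ell_k(z). \tag{3.6}$$

**Proof.** Since $A(z-x^k)=y^k-Y_k(z)$, the first assertion is property (a). Substituting $\Gamma=\theta\Delta_k-q$ in (3.2) gives (3.5). By (2.2),
$$\langle u,\tilde x^k-z\rangle\le\langle\tilde u^k,x^k-z\rangle+\langle\tilde u^k,\tilde x^k-x^k\rangle+\varepsilon_k,$$
and (3.6) follows from (3.3) and (3.5). ∎

For $\bar x\in C$ and $w\in N_C(\bar x)$, define the *local gap*
$$\omega_k(\bar x,w)=\max\{\langle w,x-\bar x\rangle:\ x\in C^k,\ \|x-\bar x\|\le1\}.$$
By compactness it decreases to $0$. Our conditions on the parameters are:

$(P_1)$ $\sum\lambda_k^2=\infty$;

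$(P_2)$ $\sum\lambda_k\omega_k(\bar x,w)<\infty$ for all $\bar x\in C$ and $w\in N_C(\bar x)$.

**Corollary 3.5.** *Under $(H_3)$ and $(P_2)$, we have $\sum\|\Delta_k\|^2<\infty$, and $\|A(x^k-\bar x)\|$ converges for each $\bar x\in S$.*

**Proof.** Take $\bar u$ as in (1.1), and write $\omega_k=\omega_k(\bar x,-\bar u)$ and $e_k=\|A(x^k-\bar x)\|$. By convexity of $C^k$,
$$\langle-\bar u,\tilde x^k-\bar x\rangle\le\omega_k(1+\|\tilde x^k-\bar x\|).$$
Hence (3.6) gives
$$\tfrac\theta2e_k^2+\beta\|\Delta_k\|^2\le\tfrac\theta2(e_{k-1}+\eta_k)^2+\lambda_k\omega_k(1+\|\tilde x^k-\bar x\|).$$
Put $E_k=(1+e_k^2)^{1/2}$ and $R_k=(E_k^2+2\beta\|\Delta_k\|^2/\theta)^{1/2}$. By $(H_2)$ and (3.3), $1+\|\tilde x^k-\bar x\|$ is at most a constant times $R_k$. Thus $R_k^2\le(E_{k-1}+\eta_k)^2+M\lambda_k\omega_kR_k$ for some $M$, and so
$$E_k\le R_k\le E_{k-1}+\eta_k+M\lambda_k\omega_k.$$
The last two terms are summable. Therefore $E_k$ converges, $R_k$ is bounded, and $\sum(R_k-E_k)<\infty$. It follows that $\sum(R_k^2-E_k^2)<\infty$. ∎

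**Theorem 3.6.** *Assume $(H_1)$, $(P_1)$ and $(P_2)$. If $S\ne\emptyset$, then every sequence $\{x^k\}$ generated by EA converges to a point of $S$. If $S=\emptyset$, it is unbounded.*

**Proof.** Let $S\neq\emptyset$. By Corollary 3.5 and (3.3), $\{x^k\}$ is bounded and $\tilde x^k-x^k\to0$. Since $\sum\|\Delta_k\|^2<\infty=\sum\lambda_k^2$, there is a subsequence along which $\|\Delta_k\|/\lambda_k\to0$ and $x^k\to x^*\in C$. For $z\in C$ and $u\in T(z)$, (3.6) gives
$$\langle u,\tilde x^k-z\rangle\le\theta\frac{\|\Delta_k\|}{\lambda_k}\big(\|A(x^k-z)\|+\|\Delta_k\|\big).$$
Passing to the limit and using (2.1), we get $x^*\in S$. Then $\|A(x^k-x^*)\|$ converges by Corollary 3.5, and its limit must be $0$.

Now suppose that $\{x^k\}$ is bounded. Then so is $\{\tilde x^k\}$, by (3.3). By (3.4) and (3.6), the partial sums of $\sum\lambda_k\langle u,\tilde x^k-z\rangle$ are bounded above for each $z\in C$ and $u\in T(z)$. As $\sum\lambda_k=\infty$, every cluster point of the averages $\sum_{k\le N}\lambda_k\tilde x^k/\sum_{k\le N}\lambda_k$ lies in $C$ and satisfies the inequalities in (2.1). So $S\ne\emptyset$. ∎

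**Remark 3.7.** For $w\in N_C(\bar x)$ and any $x$,
$$\langle w,x-\bar x\rangle\le\|w\|\operatorname{dist}(x,C). \tag{3.7}$$
For the sets (1.2), Lemma 2.4(i) then gives $\omega_k=O(\|\delta^k\|)$. So $\sum\lambda_k\|\delta^k\|<\infty$ implies $(P_2)$, and Theorem 3.6 contains [13, Theorem 3.7].

### 3.2 Convergence without summability

In this subsection $C$ contains no line. Then there are affine functions $f_1,\dots,f_m$, nonpositive on $C$, whose gradients span $\mathbb R^n$. Put
$$\Psi(x)=2-\frac1m\sum_{i=1}^me^{f_i(x)},\qquad W=\{\Psi\ge0\},\qquad\psi=\sqrt\Psi\ \text{ on }W.$$
Both $\Psi$ and $\psi$ are strictly concave. Moreover $\psi\le\sqrt2$ on $W$ and $\psi\ge1$ on $C$.

Let $c:\mathbb R^n\to\mathbb R_+$ be convex and zero on $C$, with $c^2$ of class $C^1$, and suppose that for some $\alpha>0$,
$$\operatorname{dist}(x,C)\le\alpha\,c(x)\quad\text{for all }x. \tag{3.8}$$
One can always take $c=\operatorname{dist}(\cdot,C)$. For the polyhedra of [13], one can take the constraint functions as the $f_i$ and $c=(\sum_i(f_i^+)^2)^{1/2}$, by Lemma 2.4(i). No projection is then needed, and $\alpha$ need not be known.

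Given $t_k\downarrow0$, the *curved scheme* is defined by
$$K=\{(x,r)\in W\times\mathbb R_+:\ c(x)\le\sqrt{r\Psi(x)}\},\qquad Y_k(x)=(x,t_k^2).$$
Thus the linear map of the scheme is the isometry $Ax=(-x,0)$, and $\eta_k=t_{k-1}^2-t_k^2$. The set $K$ is closed and convex, with interior $\{r>0,\ c^2<r\Psi\}$. Conditions (3.1) hold, and
$$C^k=\{x\in W:\ c(x)\le t_k\psi(x)\},\qquad\operatorname{dist}(x,C)\le\sqrt2\,\alpha t_k\ \text{ on }C^k. \tag{3.9}$$

The results below hold for any regularization for $K$. An explicit one is (2.3) with $g(x,r)=(r\Psi(x)-c(x)^2)^{1/2}$. This function is concave, being the geometric mean of the positive concave functions $r$ and $\Psi-c^2/r$. The exact step then solves the strongly monotone inclusion
$$0\in\lambda_kT(x)+\theta(x-x^{k-1})+\frac\kappa2\big(\|x-x^{k-1}\|^2+\eta_k^2\big)\frac{\nabla(c^2-t_k^2\Psi)(x)}{t_k^2\Psi(x)-c(x)^2},\qquad x\in U^k.$$
Any starting point can be used: scale the $f_i$ so that $\Psi(x^0)>0$, and take $t_0$ large.

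Consider the set of solutions paired with multipliers,
$$Z=\{(x,p)\in C\times\mathbb R_+:\ 0\in T(x)+p\,\partial c(x)\}.$$
It is closed, because $T$ and $\partial c$ have closed graphs and $\partial c$ is locally bounded. Its projection onto $\mathbb R^n$ is $S$. Indeed, $\partial c(x)\subset N_C(x)$ on $C$; conversely, if (1.1) holds, then $(\bar x,\alpha\|\bar u\|)\in Z$ by (3.7) and (3.8).

The iterates have multipliers too. The affine function $\ell_k$ is nonpositive on $C^k$, and the convex function $c-t_k\psi$ is negative on $C$. By the Lagrange multiplier theorem under Slater's condition, there is $p_k\ge0$ with
$$\ell_k(z)\le\lambda_kp_k\big(c(z)-t_k\psi(z)\big)\quad\text{for all }z\in W. \tag{3.10}$$

Let $s\in(0,1)$ satisfy $s\kappa/(1-s)=\beta/2$. For a pair $(\bar x,\bar p)\in Z$, define
$$V_k=\frac\theta2\Big(\|x^k-\bar x\|^2+\sum_{j>k}\eta_j^2\Big),\qquad r_k=\frac{V_{k-1}-V_k}{\lambda_kt_k},$$
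$$J(x)=\frac{\psi(\bar x+s(x-\bar x))-s\psi(x)}{1-s}-\psi(\bar x),\qquad x\in W.$$
The function $J$ is continuous, vanishes at $\bar x$, and is positive elsewhere by strict concavity. It is nondecreasing along segments issuing from $\bar x$, since $a\mapsto\phi(sa)-s\phi(a)$ has nonnegative derivative for $a>0$ when $\phi$ is concave. Minimizing $J$ over small spheres around $\bar x$, we see that along any subsequence
$$J(x^k)\to0\quad\Longrightarrow\quad x^k\to\bar x. \tag{3.11}$$

**Proposition 3.8.** *For the curved scheme and any $(\bar x,\bar p)\in Z$,*
$$\frac{\beta\|\Delta_k\|^2}{2\lambda_kt_k}+p_k\big(\psi(\bar x)+J(x^k)\big)\le\bar p\,\psi(\tilde x^k)+r_k. \tag{3.12}$$
*Moreover, for all $z\in W$ and $u\in T(z)$,*
$$\langle u,\tilde x^k-z\rangle\le p_kc(z)+t_kr_k+\theta\frac{\|\Delta_k\|}{\lambda_k}\|z-\bar x\|. \tag{3.13}$$

**Proof.** In this scheme $\delta^k-\delta^{k-1}$ is orthogonal to the range of $A$. So (3.4) gives
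$$Q_k(\bar x)=V_{k-1}-V_k=\lambda_kt_kr_k,\qquad Q_k(z)\le Q_k(\bar x)+\theta\|\Delta_k\|\|z-\bar x\|.$$
Together with (3.6) and (3.10), this proves (3.13).

Next apply (3.10) at $z=\bar x+s(x^k-\bar x)$. At this point
$$\ell_k(z)=(1-s)\ell_k(\bar x)-s\kappa\|\Delta_k\|^2,\qquad c(z)\le s\,c(x^k)\le st_k\psi(x^k).$$
Dividing by $1-s$, we obtain
$$\ell_k(\bar x)\le\tfrac\beta2\|\Delta_k\|^2-\lambda_kt_kp_k\big(\psi(\bar x)+J(x^k)\big).$$
Choose $\bar u\in T(\bar x)$ with $-\bar u\in\bar p\,\partial c(\bar x)$. Then
$$\langle\bar u,\tilde x^k-\bar x\rangle\ge-\bar p\,c(\tilde x^k)\ge-\bar p\,t_k\psi(\tilde x^k).$$
Inserting the last two estimates in (3.6), with $(z,u)=(\bar x,\bar u)$, gives (3.12). ∎

**Corollary 3.9.** *Assume $(H_1)$, that $S$ is bounded, and that $t_k/\lambda_k\to0$. Let $(\bar x,\bar p)\in Z$. Every subsequence along which $\limsup r_k\le0$ has a further subsequence along which $(\tilde x^k,p_k)$ converges to a point of $Z$.*

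**Proof.** All limits are taken along the subsequence. By (3.12), $p_k$ and $\|\Delta_k\|^2/(\lambda_kt_k)$ are bounded. Hence $\|\Delta_k\|/\lambda_k=O(\sqrt{t_k/\lambda_k})\to0$, and we may assume $p_k\to p$. By (3.13),
$$\limsup\,\langle u,\tilde x^k-z\rangle\le p\,c(z)\quad\text{for all }z\in W,\ u\in T(z). \tag{3.14}$$

Suppose that $\{\tilde x^k\}$ is unbounded. We may then assume $\|\tilde x^k\|\to\infty$ and $\tilde x^k/\|\tilde x^k\|\to d$. By (3.9), $d$ is a recession direction of $C$. By (3.14), $\langle u,d\rangle\le0$ for all $z\in C$ and $u\in T(z)$. Then (2.1) shows that $\bar x+\mathbb R_+d\subset S$, a contradiction.

We may therefore assume $\tilde x^k\to\hat x\in C$. By (3.14) and (2.1), $\hat x\in S\subset\operatorname{Dom}T$.

It remains to show that $(\hat x,p)\in Z$. The operator $T+p\,\partial c$ is maximal monotone. So for each $\epsilon>0$ there are $z$, $u\in T(z)$ and $v\in\partial c(z)$ with $\hat x-z=\epsilon(u+pv)$. Since $\hat x$ belongs to the domain of this operator, monotonicity gives $\|\hat x-z\|=O(\epsilon)$. As $\Psi(\hat x)\ge1$, we have $z\in W$ for small $\epsilon$. Now (3.14) and the subgradient inequality give
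$$\|\hat x-z\|^2/\epsilon=\langle u,\hat x-z\rangle+p\langle v,\hat x-z\rangle\le p\,c(z)-p\,c(z)=0.$$
Hence $z=\hat x$ and $u+pv=0$. ∎

**Theorem 3.10.** *Suppose that $C$ contains no line, that $(H_1)$ holds, and that $S$ is nonempty and bounded. Let $t_k\downarrow0$ be arbitrary, and let $\lambda_k\ge\bar\lambda>0$; more generally, let $\sum\lambda_k^2=\infty$ and $t_k/\lambda_k\to0$. Then every sequence $\{x^k\}$ generated by EA with the curved scheme converges to a point of $S$. If $\sum\lambda_kt_k=\infty$, the limit is the first component of a minimizer of $p/\psi(x)$ over $Z$.*

**Proof.** If $\sum\lambda_kt_k<\infty$, then $(P_2)$ holds by (3.7) and (3.9), and Theorem 3.6 applies.

Assume $\sum\lambda_kt_k=\infty$. Since $Z$ is closed, $S$ is compact and $1\le\psi\le\sqrt2$ on $S$, the function $p/\psi(x)$ attains its minimum over $Z$ at some $(\bar x,\bar p)$. We use this pair to define $V_k$, $r_k$ and $J$.

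*Case $\bar p>0$.* Fix $\epsilon>0$. We claim that there are $k_0$ and $a>0$ such that
$$k\ge k_0,\quad V_k>\epsilon\quad\Longrightarrow\quad V_k\le V_{k-1}-a\lambda_kt_k. \tag{3.15}$$
Otherwise there is a subsequence with $V_k>\epsilon$ and $\limsup r_k\le0$. By Corollary 3.9, we may assume that $(\tilde x^k,p_k)\to(\hat x,p)\in Z$ along it. Minimality gives $p\,\psi(\bar x)\ge\bar p\,\psi(\hat x)>0$. By (3.12),
$$\limsup p_kJ(x^k)\le\bar p\,\psi(\hat x)-p\,\psi(\bar x)\le0.$$
Since $p>0$, we get $J(x^k)\to0$. By (3.11), $V_k\to0$ along the subsequence. This contradiction proves (3.15).

Since $\sum\lambda_kt_k=\infty$ and $V_k\ge0$, (3.15) forces $V_{k_1}\le\epsilon$ for some $k_1\ge k_0$. It also excludes $V_{k-1}\le\epsilon<V_k$ for $k>k_1$. So $V_k\le\epsilon$ for all $k\ge k_1$. As $\epsilon$ was arbitrary, $x^k\to\bar x$.

*Case $\bar p=0$.* By (3.12), $V_k$ is nonincreasing, $\sum\|\Delta_k\|^2<\infty$, and $0\le p_k\le r_k$. Since $\sum\lambda_kt_kr_k\le V_0$, we have $r_k\to0$ along a subsequence. Corollary 3.9 and (3.3) give a cluster point $\hat x$ of $\{x^k\}$ with $(\hat x,0)\in Z$. Apply (3.12) to the pair $(\hat x,0)$. The corresponding sequence $V_k$ is nonincreasing and has a subsequence tending to $0$. Hence $x^k\to\hat x$. ∎

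**Remark 3.11.** (i) Assume $(H_1)$, and suppose that a compact box $B$ with $S\cap\operatorname{int}B\ne\emptyset$ is known. Then Theorem 3.10 can be applied to $C\cap B$, even if $C$ contains lines or $S$ is unbounded. To verify $(H_1)$ for $C\cap B$, move slightly from a point of $S\cap\operatorname{int}B$ towards a point of $\operatorname{ri}C\cap\operatorname{ri}\operatorname{Dom}T$. The new solution set $S'$ is convex, meets $\operatorname{int}B$, and satisfies $S'\cap\operatorname{int}B\subset S$. Since $S$ is closed, $S'\subset S$.

(ii) Boundedness of $S$ cannot simply be omitted. Take $C=\mathbb R^2_+$, $f_i(x)=-x_i$, $c=\operatorname{dist}(\cdot,C)$, $T\equiv(1,0)$, $\lambda_k=1$ and $\sum t_k=\infty$. Here $S=\{0\}\times\mathbb R_+$ and $Z=S\times[1,\infty)$. Suppose that $x^k\to\hat x\in S$, and use the pair $(\bar x,\bar p)=(\hat x+(0,1),1)$. Since $V_k\ge0$, we have $\liminf r_k\le0$. The proof of Corollary 3.9 applies because $\tilde x^k\to\hat x$, and (3.12) then gives $\psi(\bar x)\le\psi(\hat x)$. This is false, as $\psi$ is strictly increasing in $x_2$.

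### 3.3 Necessity of the conditions

The *product* of schemes for $C$ and $C'$ is the scheme for $C\times C'$ obtained by combining all data blockwise. For *free* variables we use $K=\mathbb R^d$, $Y_k(s)=s$ and $\Gamma(y,z)=\theta(y-z)$. In a product scheme, (3.2) holds for each factor separately.

**Lemma 3.12.** *Let $\{x^k\}$ and $\{\tilde u^k\}$ satisfy (3.2), and let $x^k\in B$ for $k\ge1$, where $B$ is a closed ball of radius $1$. There is a constant $M$, depending only on the scheme, such that for $2\le N\le N'$ and any $z^k\in C^k\cap B$,*
$$\sum_{k=N}^{N'}\lambda_k\langle\tilde u^k,x^k-z^k\rangle\le M\Big(1+\sum_{k=N+1}^{N'}\|z^k-z^{k-1}\|\Big).$$

**Proof.** Put $z^{N-1}=z^N$, $e_k=\|A(x^k-z^k)\|$ and $d_k=\eta_k+\|A\|\|z^k-z^{k-1}\|$. Both $e_k$ and $d_k$ are at most $2\|A\|+\sum_j\eta_j$. By (3.4) and (3.5), the $k$th term on the left is at most
$$\tfrac\theta2\big(e_{k-1}^2-e_k^2+d_k(2e_{k-1}+d_k)\big).$$
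Summing over $k$ proves the claim. ∎

**Theorem 3.13.** *Fix any scheme for $C$ and any positive sequence $\{\lambda_k\}$.*

(i) *Suppose that $(P_1)$ fails, and adjoin two free variables. There is a maximal monotone operator, satisfying $(H_1)$ and $(H_3)$ on $C\times\mathbb R^2$, for which some exact run of EA does not converge to a solution.*

(ii) *Suppose that $(P_2)$ fails. Take the product with any scheme for a closed interval $C'$ with $[-1,1]\subset C'\subset\mathbb R$. There is a maximal monotone operator, satisfying $(H_1)$ on $C\times C'$ and having a nonempty bounded solution set, for which no exact run of EA converges.*

**Proof.** (i) We use the classical rotation example $T(x,s)=(0,Rs)$, where $R$ is the rotation of $\mathbb R^2$ by $\pi/2$. The solution set is $C\times\{0\}$. Exact steps give
$$\|s^k\|^2=\|s^0\|^2\prod_{j\le k}(1+\lambda_j^2/\theta^2)^{-1},$$
which has a positive limit if $s^0\ne0$.

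(ii) Choose $\bar x\in C$ and $w\in N_C(\bar x)$ such that $\omega_k=\omega_k(\bar x,w)$ satisfies $\sum\lambda_k\omega_k=\infty$. Let $B$ be the closed unit ball around $\bar x$, and put $\xi(x)=\langle w,x-\bar x\rangle$.

*Construction of the operator.* Starting with $\rho_0=1$, choose successive finite intervals $I_1<I_2<\cdots$ of integers $k\geq2$, and numbers $0<\rho_j<\rho_{j-1}$, such that
$$\omega_k\le\rho_{j-1}\ \ (k\in I_j),\qquad\sum_{k\in I_j}\lambda_k\omega_k\ge8^j,\qquad\rho_j\sum_{k\in I_j}\lambda_k\le1. \tag{3.16}$$
This is possible, choosing $I_j$ before $\rho_j$, because $\omega_k\to0$ and the series diverges.

Let $\zeta(t)=\int_0^t\min\{1,(r-1)^+\}\,dr$ and $\zeta_j(t)=\rho_j\zeta(t/\rho_j)$. Each $\zeta_j$ is convex and $C^1$, vanishes for $t\le\rho_j$, and satisfies
$$0\le\zeta_j'\le1,\qquad t^+-2\rho_j\le\zeta_j(t)\le t^+.$$
Let $\varphi_0$ and $\varphi_1$ be the sums of $4^{-j}\zeta_j$ over the even and the odd $j\ge1$, respectively. They are convex and $C^1$, with derivatives in $[0,1/3]$. Put $\phi=(\varphi_0-\varphi_1)/2$. If $t\le\rho_{j-1}$, the terms of index less than $j$ vanish, and those of index greater than $j$ add up to at most $4^{-j}t^+/3$. Hence
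$$(-1)^j\phi(t)\ge4^{-j}\big(t^+/3-\rho_j\big)\quad\text{for }t\le\rho_{j-1}. \tag{3.17}$$

On $D=B\times[-1,1]$ consider
$$L(x,s)=-\xi(x)+\frac{1+s}2\varphi_0(\xi(x))+\frac{1-s}2\varphi_1(\xi(x)).$$
It is convex in $x$ and affine in $s$. So $F=(\nabla_xL,-\partial_sL)$ is continuous and monotone on $D$, and it has the form
$$F(x,s)=\big(-a(x,s)\,w,\ -\phi(\xi(x))\big),\qquad\tfrac12\le a(x,s)\le1.$$
The operator $T=F+N_D$ is maximal monotone by Proposition 2.1(ii). Condition $(H_1)$ holds because $\operatorname{int}D$ meets $C\times C'$. The solution set lies in $D$ and contains $(\bar x,0)$, where $F=(-w,0)$.

*The iterates realize the gaps.* Let $(x^k,s_k)$ be an exact run. It lies in $D$ for $k\ge1$. Write $\xi_k=\xi(x^k)$, so that $\xi_k\le\omega_k$.

Apply Lemma 2.5 to the sets $C^k\cap B\cap\{\xi\ge0\}$, $k\in I_j$. It gives points $z^k$ with $\xi(z^k)\ge6^{-n}\omega_k$, along a path of length at most $2L_n$. The $x$-component $\tilde u^k_x$ of $\tilde u^k$ belongs to $-a(x^k,s_k)w+N_B(x^k)$. Thus
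$$\langle\tilde u_x^k,x^k-z^k\rangle\ge a(x^k,s_k)\big(\xi(z^k)-\xi_k\big)\ge\tfrac12\,6^{-n}\omega_k-\xi_k^+.$$
Lemma 3.12 for the first factor and (3.16) give
$$X_j:=\sum_{k\in I_j}\lambda_k\xi_k^+\ \ge\ \tfrac12\,6^{-n}8^j-M(1+2L_n). \tag{3.18}$$

*The last coordinate oscillates.* The $s$-component of $\tilde u^k$ belongs to $-\phi(\xi_k)+N_{[-1,1]}(s_k)$. Apply Lemma 3.12 to the second factor, with the constant comparison point $(-1)^j$. This gives
$$\sum_{k\in I_j}\lambda_k(-1)^j\phi(\xi_k)\,|s_k-(-1)^j|\le M',$$
with $M'$ independent of $j$. Let $m_j=\min_{k\in I_j}|s_k-(-1)^j|$. Since $|s_k-(-1)^j|\le2$, relations (3.16) and (3.17) yield
$$4^{-j}\big(m_jX_j/3-2\big)\le M'.$$
By (3.18), $m_j\to0$. Thus both $1$ and $-1$ are cluster points of $\{s_k\}$. ∎

**Corollary 3.14.** *Fix a scheme for $C$ and a positive sequence $\{\lambda_k\}$, and adjoin two free variables. The following are equivalent:*

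(i) *$(P_1)$ and $(P_2)$ hold.*

(ii) *For every maximal monotone $T$ satisfying $(H_1)$ and $(H_3)$ on $C\times\mathbb R^2$, every run of EA converges to a solution.*

**Proof.** Free variables do not change the local gaps, so (i) implies (ii) by Theorem 3.6. For the converse, use Theorem 3.13(i) for $C$, and Theorem 3.13(ii) for $C\times\mathbb R$ with $C'=\mathbb R$. ∎

**Remark 3.15.** Assume $(P_1)$ and $t_k\downarrow0$.

(i) Let $C=[-1,1]^2$, with the sets (1.2), $\delta^k=t_k(1,1,1,1)$ and $\Gamma$ as in Lemma 2.3(i). This is a product scheme, and its first factor has $\omega_k(1,1)=\min\{1,t_k\}$. By Theorems 3.6 and 3.13(ii), the method converges for all operators satisfying $(H_1)$ and $(H_3)$ if and only if $\sum\lambda_kt_k<\infty$. In particular, $\sum t_k<\infty$ is not sufficient if $\{\lambda_k\}$ may be unbounded. On the same square, the curved scheme converges for all these operators, all $t_k\downarrow0$ and all $\lambda_k\ge\bar\lambda>0$.

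(ii) Let $K=\mathbb S_+$ and $\delta^k=t_kI$, and suppose that the singularity degree is at most $d$, where $d\ge1$. By Lemma 2.4(ii) and (3.7), $(P_2)$ holds if
$$\sum\lambda_k\,t_k^{2^{-d}}<\infty. \tag{3.19}$$
This condition cannot be weakened over that class of systems. Consider the block diagonal constraint on $x\in\mathbb R^d$ given by
$$\begin{pmatrix}1&x_i\\x_i&x_{i-1}\end{pmatrix}\succeq0,\qquad i=1,\dots,d,\qquad x_0:=0.$$
Here $C=\{0\}$. The singularity degree is at most $d$, since the $i$th facial reduction step can eliminate the second row and column of block $i$. The point with coordinates $x_i=t_k^{2^{-i}}$ lies in $C^k$. So for $w=(0,\dots,0,1)$ and large $k$ we have $\omega_k(0,w)\ge t_k^{2^{-d}}$, and $(P_2)$ is equivalent to (3.19).
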